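# Lower bounds for parabolic target-space algorithms with straight steps and arbitrary targets on skew-symmetric complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The parabolic target-space algorithm of E.-Nagy, Illés, Nesterov and Rigó leaves the target direction free. Its $O(\sqrt n\ln(\mu^*/\varepsilon))$ iteration bound is proved for the greedy direction. We show that no other choice lowers the exponent $1/2$, even for skew-symmetric problems, where the duality gap is linear. For fixed algorithm parameters and all large $n$, we construct such a problem on which dividing the gap by $8$, starting on the central path, takes at least $\sqrt n\exp(-O((\ln\ln n)^2))$ iterations. The targets may be chosen with full knowledge of the solution, since the bound holds for every polygonal path in a wide neighbourhood. For linear programs in primal-dual form, the same bound holds when the primal and dual halves of our instance receive equal targets. For unrestricted targets, we give a linear program on which dividing the gap by $n$ takes $\Omega(n^{1/3}/\ln^{2/3}n)$ iterations.

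**Keywords** Interior-point algorithm · Parabolic target space · Skew-symmetric matrices · Lower complexity bounds

**Mathematics Subject Classification** 90C51 · 90C33 · 90C60

## 1 Introduction

We consider the weighted linear complementarity problem

$$v=Mu+q,\qquad u,v\ge 0,\qquad uv=p, \tag{WLCP}$$

with data $M\in\mathbb R^{n\times n}$, $q\in\mathbb R^n$ and $p\in\mathbb R^n_+$. We assume that $M^T=-M$ and that a strictly feasible point exists. For $p=0$ these are the optimality conditions of self-dual linear programs. They include the primal-dual systems of linear programming (LP).

Jansen et al. [8] studied interior-point algorithms (IPAs) that follow a sequence of targets for the vector $uv$. Nesterov [13] made the targets variables of a self-concordant barrier, which led to the *parabolic target space* (PTS). E.-Nagy et al. [6] extended this approach to monotone weighted problems. For the greedy target direction they proved an $O(\sqrt n\ln(\mu^*/\varepsilon))$ iteration bound, where $\mu^*$ is a merit value of the initial target, and they proposed the study of other directions. The variants in [7, 15] have faster local convergence and a global bound of the same order. A good choice of weights can matter: Lee and Sidford [10] used weights to replace $\sqrt n$ in LP by the square root of the rank, up to logarithmic factors.

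Todd and Ye [17] gave an $\Omega(n^{1/3})$ lower bound for a class of long-step primal-dual IPAs. Deza et al. [5] bent the central path by repeating redundant constraints. With this technique, Mut and Terlaky [12] showed that a predictor-corrector IPA can need $n^{1/2-\epsilon}$ iterations, for any fixed $\epsilon>0$, to reduce the barrier parameter by a constant factor. Theirs is the result closest to ours. Allamigeon et al. [1–3] counted the segments of arbitrary polygonal paths near a central path.

These bounds concern the central path of a fixed barrier. They do not apply to freely chosen targets, because every strictly feasible point is the exact centre for some target in the PTS. The Riemannian bounds of Nesterov and Todd [16] allow any route, but only short steps.

Our lower bounds allow any route and straight steps of any length inside a wide neighbourhood $\mathcal V(\Gamma)$ of the surface of centres. For a constant $\Gamma$, this neighbourhood contains every run of the algorithm of [6] (Section 2). We construct a skew-symmetric problem (Section 3) and analyse all polygonal paths on it (Section 4). As $n/\Gamma\to\infty$, they need $(n/\Gamma)^{1/2-o(1)}$ segments to divide the gap by $8$ from a central point, while $4\sqrt{n/\Gamma}$ segments always suffice. We derive this bound, and two bounds for LP, in Section 5.

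Products of vectors are componentwise, and $e$ is the all-one vector. We always write $v=Mu+q$, and hats mark quantities at a second point $\hat z$. The *gap* is $u^Tv=q^Tu$. For every $\mu>0$ there is a unique strictly feasible *central point* with $uv=\mu e$ [6, Theorem 2.1].

## 2 From target strategies to polygonal paths

### 2.1 The algorithm and a wide neighbourhood

For a target $t=(w_0,w)\in\mathbb R^{1+n}$ and $z=(u,t)$, define the residuals and their mean by

$$r_0=w_0-u^Tv,\qquad r_i=u_iv_i-w_i^2\quad(1\le i\le n),\qquad \bar r=\frac{w_0-\|w\|^2}{n+1}.$$

Let $\mathcal F_z^+$ be the set where $u$, $v$ and all residuals are positive. With $\psi(x)=x-1-\ln x$, the barrier and the proximity measure of [6] are

$$F(z)=-\sum_{i=0}^n\ln r_i,\qquad \Psi(z)=\sum_{i=0}^n\psi(r_i/\bar r).$$

By *Algorithm 1* we mean Algorithm 1 of [6], with parameters $\beta\in(0,\frac12)$ and $0<\delta_l\le\delta_u$. An iteration begins at a point where the Newton decrement of $F(\cdot,t)$ is at most $\beta$, and it has two stages.

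- **Predictor.** Choose any direction $\Delta t$ and solve $\nabla^2_{uu}F\,\Delta u+\nabla^2_{ut}F\,\Delta t=0$. Move along $(\Delta u,\Delta t)$ to a point of $\mathcal F_z^+$ with $\delta_l\le\Psi\le\delta_u$.
- **Corrector.** Take damped Newton steps for $F(\cdot,t)$ until the decrement is again at most $\beta$.

The algorithm stops when $\|uv-p\|\le\varepsilon$. We always start it at the central point $uv=e$ with $t=(n+1,0)$, where $\Psi=0$.

We use the following facts from [6, Section 2.2 and Lemmas 3.1, 4.1]. The function $F$ is convex. A decrement at most $\beta$ implies $\Psi\le\psi(1-\beta)$. Each corrector step decreases $F$, and an iteration has at most $1+\delta_u/\psi(1+\beta)$ corrector steps.

For $\Gamma\ge2$, put

$$\mathcal V(\Gamma)=\{z\in\mathcal F_z^+:\ r_i\le\Gamma\bar r,\ i=0,\dots,n\}.$$

This set is preserved when $q,u,v,w$ are multiplied by $c>0$ and $w_0$ by $c^2$. Since $x\le2+2\psi(x)$, we have

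$$\Psi(z)\le\delta\quad\Longrightarrow\quad z\in\mathcal V(2+2\delta). \tag{1}$$

Algorithm 1 tests only the end point of a predictor step. The next lemma, proved in the Appendix, controls the whole step.

**Lemma 2.1** *For all choices of target directions and admissible step lengths, the predictor and corrector steps of Algorithm 1 form a polygonal path in $\mathcal V(80(1+\delta_u))$.*

It therefore suffices to count segments of polygonal paths in $\mathcal V(\Gamma)$. We impose no condition on their directions, and the gap may increase along them.

### 2.2 Properties of a segment

At the point $(1-\alpha)z+\alpha\hat z$, the $i$th residual equals

$$(1-\alpha)^2r_i+\alpha(1-\alpha)m_i+\alpha^2\hat r_i, \tag{2}$$

where $m_0=r_0+\hat r_0$ and $m_i=u_i\hat v_i+\hat u_iv_i-2w_i\hat w_i$ for $i\ge1$. The mean of $m_0,\dots,m_n$ is

$$\bar m=\bar r(z)+\bar r(\hat z)+\|\hat w-w\|^2/(n+1).$$

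Hence a segment with end points in $\mathcal V(\Gamma)$ lies in $\mathcal V(\Gamma)$ if $m_i\le\Gamma\bar m$ for all $i$.

**Remark 2.2** Take central points with parameters $\mu>\hat\mu$ and targets $((n+1)\mu,0)$ and $((n+1)\hat\mu,0)$. Then $\bar m=\mu+\hat\mu$ and every $m_i\ge2\sqrt{\mu\hat\mu}$, so every $m_i\le\bar m+n(\sqrt\mu-\sqrt{\hat\mu})^2$. For $\Gamma\le n$, the chord with $\sqrt{\hat\mu/\mu}=1-\frac12\sqrt{\Gamma/n}$ thus lies in $\mathcal V(\Gamma)$. At most $4\sqrt{n/\Gamma}$ such chords divide the gap by $8$.

Both of our examples repeat a constraint, as in [5]. We start from a strictly feasible skew-symmetric *core* problem with indices $0,\dots,N$. Its *expansion* to dimension $n$ replaces index $0$ by $n-N$ copies of its row, its column and its entry of $q$. The copies are numbered $N+1,\dots,n$.

The expansion is skew-symmetric and strictly feasible. Write $u_0=\sum_{i>N}u_i$, and let $v_0$ be the common value of $v_i$ for $i>N$. These symbols are unrelated to $w_0$ and $r_0$. Then $(u_j,v_j)_{j=0}^N$ is feasible for the core and has the same gap.

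**Lemma 2.3** *Consider an expansion with $n\ge2(N+1)\Gamma$ and a segment $[z,\hat z]\subset\mathcal V(\Gamma)$ on which $u_0v_0\le E$. Then*

$$\left|\sqrt{u_j\hat v_j}-\sqrt{\hat u_jv_j}\right|\le\sqrt{8\Gamma E/n},\qquad j=1,\dots,N.$$

*Proof* Since $|w_j\hat w_j|\le\sqrt{u_jv_j\hat u_j\hat v_j}$, the square of the left side is at most $m_j$. Evaluate all residuals at the midpoint. By (2), $m_j\le4r_j\le4\Gamma\bar r$. Moreover, $(n+1)\bar r\le(N+1)\Gamma\bar r+u_0v_0$, which gives $\bar r\le2E/n$. ∎

## 3 A skew-symmetric problem built from folds

### 3.1 The core problem

Let $\theta_1,\dots,\theta_N>0$ be *thresholds*. Define

$$T_0(x)=x,\qquad T_j(x)=|T_{j-1}(x)-\theta_j|,\qquad \vartheta=T_N(0).$$

The core problem is

$$v_j=q_j+\sum_{0\le i<j}u_i-\sum_{j<i\le N}u_i,\qquad j=0,\dots,N, \tag{3}$$

with $q_0=\frac12(\vartheta+\sum_j\theta_j)$ and $q_j=q_{j-1}-\theta_j$. Its matrix is the skew-symmetric part of Murty's triangular matrix [11]. It is strictly feasible: take $u_1,\dots,u_N$ small and $u_0$ large.

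Put $S_j=v_j+u_j$ and $s_j=v_j-u_j$, so that nonnegativity means $S_j\ge|s_j|$. Subtracting consecutive equations in (3), and adding the first to the last, gives the equivalent system

$$s_j=S_{j-1}-\theta_j\quad(1\le j\le N),\qquad\qquad S_N=\vartheta+u_0-v_0. \tag{4}$$

If $u_jv_j=0$, then $S_j=|S_{j-1}-\theta_j|$. Such folds, familiar from [4], double the number of oscillations each time the threshold is halved. Free targets, however, allow $S_j\gg|s_j|$, which can lift an oscillation above all later thresholds.

We will show that doing so in few steps magnifies the oscillation. Our thresholds catch the magnified oscillation at whatever size it reappears and force a further magnification. Eventually this contradicts the last equation in (4).

### 3.2 Choice of the thresholds

Set

$$L=\tfrac12\log_2\frac n\Gamma,\quad d=\lceil\log_2L\rceil,\quad k=d^2+1,\quad \gamma=2+2^{1-d},\quad \eta=\frac12-\frac1\gamma .$$

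Let $h$ be the largest multiple of $k$ with $h\le L-4$, and let $A=\gamma^h$. We assume that $n/\Gamma$ is so large that $d\ge3$ and $h\ge3k$.

For multiples $a,g$ of $k$ with $g\ge3k$, define a finite sequence $\mathcal B(a,g)$, called a *block*. It is empty if $a<g$. Otherwise, with $g^+=2g-2k$, it is the concatenation

$$\mathcal B(a,g)=\left(\tfrac12\gamma^a,\tfrac12\gamma^{a-1},\dots,\tfrac12\gamma^g\right),\ \mathcal B(g^+,g^+),\ \mathcal B(g^++k,g^+),\ \dots,\ \mathcal B(a,g^+). \tag{5}$$

There are no sub-blocks if $a<g^+$. The recursion ends because $g^+>g$, and all entries of $\mathcal B(a,g)$ are at most $\gamma^a$. Its shape resembles the universal trees used for parity games [9].

Our thresholds are

$$\theta_1=A,\qquad(\theta_2,\dots,\theta_N)=\mathcal B(h,3k).$$

Let $\mathcal P(n,\Gamma)$ be the expansion of (3) to dimension $n$.

**Lemma 3.1** *We have $\eta\gamma^k\ge6$, $N\le\gamma^k$ and $2(N+1)\Gamma\le32\Gamma A^2\le n$.*

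*Proof* Since $\eta\ge2^{-d-2}$, we get $\eta\gamma^k\ge2^{d^2-d-1}\ge6$.

At depth $i$ of the recursion, the second argument is $g_i=(2^i+2)k$. Let $\ell_i$ be the largest length of $\mathcal B(a,g_i)$ for $a\le h$. Then $\ell_d=0$ because $h\le2^d$, and $\ell_i\le h+\frac h2\ell_{i+1}$. By induction $\ell_0\le h^d\le2^{d^2}$, so $N\le2^k\le\gamma^k$.

Finally, $N\le A$ and $A=2^h(1+2^{-d})^h\le\exp(1)\,2^{L-4}$. These give the last two inequalities. ∎

**Lemma 3.2** *In $\mathcal P(n,\Gamma)$, the central point with gap $2A^2$ has $S_0\ge2A$. Every feasible point with gap at most $A^2/4$ has $S_0\le A$.*

*Proof* At the central point, $u_0v_0=2A^2(n-N)/n\ge A^2$, so $S_0\ge2A$.

As $\theta_2=A/2$, we have $T_2(A)=T_2(0)$, and hence $T_N(A)=\vartheta$. By (4), the values $u_0^*=v_0^*=A/2$ and $S_j^*=T_j(A)$ define a feasible point of the core. It has $u_j^*v_j^*=0$ for $j\ge1$, so its gap is $A^2/4$. For any feasible point of the core, skew-symmetry gives $(u-u^*)^T(v-v^*)=0$. Therefore

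$$u^Tv+\frac{A^2}4=u^Tv^*+v^Tu^*\ge\frac A2S_0,$$

which proves the second claim. ∎

## 4 Analysis of polygonal paths

Fix a polygonal path in $\mathcal V(\Gamma)$ for $\mathcal P(n,\Gamma)$. Assume that it starts at the central point with gap $2A^2$ and ends with gap at most $A^2/4$. Parametrize it by $\tau\in[0,K]$, with its vertices at the integers.

By Lemma 3.2, there is an interval $J$ on which $S_0$ goes from $2A$ to $A$ and stays in $[A,2A]$. All parameter values in this section belong to $J$.

On $J$ we have $u_0v_0\le A^2$, so the bound of Lemma 2.3 is at most $\frac12$. For two points on a common segment and $1\le j\le N$, the Cauchy–Schwarz inequality then gives

$$|s_j\hat S_j-\hat s_jS_j|=2|u_j\hat v_j-\hat u_jv_j|\le\sqrt{u_j\hat v_j}+\sqrt{\hat u_jv_j}\le\sqrt{S_j\hat S_j}. \tag{6}$$

For an integer $b\ge0$, call $\tau,\tau'$ *$b$-close* if fewer than $2^b$ integers lie strictly between them. They may occur in either order, and the path between them has at most $2^b$ straight pieces. Put

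$$R_j=\gamma^{2k}\exp(-j/N)\in[\gamma^{2k}/3,\ \gamma^{2k}].$$

A $b$-close pair $(\tau,\tau')$ is called

- an *$(H,b)$-drop at $j$* if $|s_j(\tau)|\ge H$ and $s_j(\tau')=0$;
- an *$(H,b)$-swing at $j$* if $S_j(\tau)\ge H$ and $S_j(\tau)\ge R_jS_j(\tau')$.

Both properties persist when $H$ decreases or $b$ increases.

### 4.1 Analysis of a single fold

We first show that a large relative change of $|s_j|$ within few segments forces a large relative change of $S_j$.

**Lemma 4.1** *Let $1\le j\le N$, $H>0$ and $R\ge1$. Suppose that $\tau,\tau'$ are $b$-close and $|s_j(\tau)|\ge\max\{H,R|s_j(\tau')|\}$. Then some $\tau''$ between $\tau$ and $\tau'$ satisfies*

$$S_j(\tau)\ge R\exp(-2^bR/H)\,S_j(\tau'').$$

*Proof* Moving from $\tau$ towards $\tau'$, let $\tau''$ be the first value with $|s_j|=|s_j(\tau)|/R$. Between $\tau$ and $\tau''$, the sign of $s_j$ is constant and $|s_j|\ge H/R$. Put $\kappa=S_j/|s_j|$. For the end points of a straight piece, (6) yields

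$$\left|\ln\frac{\hat\kappa}\kappa\right|\le\frac{|\hat\kappa-\kappa|}{\sqrt{\kappa\hat\kappa}}\le\frac1{\sqrt{s_j\hat s_j}}\le\frac RH.$$

Summing over at most $2^b$ pieces gives $\kappa(\tau)\ge\exp(-2^bR/H)\,\kappa(\tau'')$, which is the claim. ∎

**Lemma 4.2** *Let $1\le j\le N$ and $H\ge\gamma^{b+3k}$.*

*(a) Suppose there is a $(2H,b)$-swing at $j$. If $j\le j'\le N$ and $\theta_{j+1},\dots,\theta_{j'}\le H\gamma^{-k}$, then there is an $(H,b)$-swing at $j'$.*

*(b) If there is an $(H,b)$-drop at $j$, then there is an $(H,b)$-swing $(\tau,\tau')$ at $j$ with $S_j(\tau)/S_j(\tau')\ge H/(3\cdot2^b)$.*

*(c) Suppose that $j<N$, $\theta_{j+1}=H/2$, and a $b$-close pair satisfies $S_j(\tau)\ge H$ and $S_j(\tau')\le\eta H$. Then $b\ge1$ and there is an $(H/\gamma,b-1)$-drop at $j+1$.*

*Proof* (a) Let $j<l\le j'$, and let $(\tau,\tau')$ be an $(H',b)$-swing at $l-1$ with $H'-\theta_l\ge H$. By (4),

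$$s_l(\tau)\ge H'-\theta_l,\qquad s_l(\tau')\le s_l(\tau)/R_{l-1}.$$

Moving $\tau'$ towards $\tau$ if necessary, we may also assume $s_l(\tau')\ge0$. We have $2^bR_{l-1}/H\le\gamma^{-k}\le1/N$. Thus Lemma 4.1 gives an $(H'-\theta_l,b)$-swing at $l$. The thresholds involved sum to at most $NH\gamma^{-k}\le H$, so this step can be repeated up to $j'$.

(b) Apply Lemma 4.1 with $R=H/2^b$, and note that $R/3\ge\gamma^{3k}/3\ge R_j$.

(c) By (4), $s_{j+1}(\tau)\ge H/\gamma$ and $s_{j+1}(\tau')\le-H/\gamma$, where $H/\gamma\ge1$. If $b=0$, the two points lie on one segment. Then (6) gives $S_{j+1}+\hat S_{j+1}\le(S_{j+1}\hat S_{j+1})^{1/2}$, which is impossible. So $b\ge1$. A zero of $s_{j+1}$ cuts the interval into two parts, and one of them has fewer than $2^{b-1}$ integers in its interior. Its end points form the required drop. ∎

### 4.2 Analysis of a block

The next lemma is the main step. A block multiplies the guaranteed height of a swing by $\gamma^k$.

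**Lemma 4.3** *Let $j\ge1$, $a\ge g$ and $(\theta_{j+1},\dots,\theta_{j'})=\mathcal B(a,g)$. If there is a $(\gamma^a,a-g)$-swing at $j$, then there is a $(\gamma^{a+k},a-g)$-swing at $j'$.*

*Proof* We use induction on the length of the block. Put $b=a-g$, so that $\theta_{j+i+1}=\frac12\gamma^{a-i}$ for $0\le i\le b$.

Starting from the given swing, we construct $(\gamma^{a-i},b-i)$-swings $(\tau_i,\tau_i')$ at $j+i$. Suppose that $S_{j+i}(\tau_i')\le\eta\gamma^{a-i}$. Then Lemma 4.2(c) shows that $i<b$ and gives a drop at $j+i+1$. Lemma 4.2(b) turns this drop into the next swing, whose ratio is at least $\gamma^g/3$. Hence the construction stops at some $i\le b$ with

$$S_{j+i}(\tau_i')>\eta\gamma^{a-i}\ge6\gamma^{a-i-k}. \tag{7}$$

*Case $i=0$.* The ratio of the swing is at least $\gamma^{2k}/3$, so (7) gives $S_j(\tau_0)\ge2\gamma^{a+k}$. All thresholds of the block are at most $\gamma^a$. Lemma 4.2(a) with $H=\gamma^{a+k}$ proves the claim.

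*Case $i\ge1$.* The ratio is at least $\gamma^g/3$, so (7) gives $S_{j+i}(\tau_i)\ge2\gamma^{a-i+g-k}$. Let $c'$ be the largest multiple of $k$ not exceeding $a-i+g-k$, and put $c=\min\{c',a+k\}$. Then

$$c'>a-i+g-2k=b-i+g^+,\qquad c\ge a-i+k\ge b-i+3k. \tag{8}$$

We have a $(2\gamma^c,b-i)$-swing at $j+i$. By (8), the remaining thresholds in the first part of (5) are at most $\gamma^{c-k}$. The same holds for the sub-blocks $\mathcal B(a',g^+)$ with $a'<c$. Lemma 4.2(a) gives a $(\gamma^c,b-i)$-swing at the index of the last of these thresholds.

If $c=a+k$, this index is $j'$ and we are done. Otherwise $c=c'\le a$, and (8) gives $0\le b-i\le c-g^+$. We apply the induction hypothesis successively to

$$\mathcal B(c,g^+),\ \mathcal B(c+k,g^+),\ \dots,\ \mathcal B(a,g^+).$$

The swing produced by each block satisfies the assumption for the next one. The last block gives a $(\gamma^{a+k},a-g^+)$-swing at $j'$, and $a-g^+\le a-g$. ∎

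## 5 Derivation of the lower bounds

### 5.1 Skew-symmetric problems

**Theorem 5.1** *Let $\Gamma\ge2$, and let $n/\Gamma$ exceed a suitable absolute constant. Put $d=\lceil\log_2(\frac12\log_2(n/\Gamma))\rceil$. There is a strictly feasible problem with a skew-symmetric matrix $M\in\{0,\pm1\}^{n\times n}$ such that every polygonal path in $\mathcal V(\Gamma)$ from a point with $uv=e$ to a point with $u^Tv\le n/8$ has more than*

$$2^{-4d^2-8}\sqrt{n/\Gamma}$$

*segments.*

*Proof* Take $\mathcal P(n,\Gamma)$, with $q$ scaled so that the gap $2A^2$ becomes $n$. Undoing the scaling puts us in the setting of Section 4.

Suppose that $K\le2^{h-3k}$. Since $s_1=S_0-A$, the end points of $J$ form a $(\gamma^h,h-3k)$-drop at $1$. By Lemmas 4.2(b) and 4.3, at some point of $J$ we have

$$S_N\ge\gamma^{h+k}>3A.$$

On the other hand, all thresholds are at most $A$, so $\vartheta\le A$. By (4), $S_N\le\vartheta+S_0\le3A$ throughout $J$. This contradiction shows that $K>2^{h-3k}>2^{L-4-4k}$, which is the stated bound. ∎

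By Remark 2.2, the dependence on $n/\Gamma$ is optimal up to the factor $2^{O(d^2)}$. By (1), the theorem covers every method whose steps are straight and stay in a sublevel set of $\Psi$. The proof never uses that $w_0$ is piecewise linear, so this variable may also follow a curve.

**Corollary 5.2** *Fix the parameters of Algorithm 1. For all large $n$ there are a skew-symmetric $M$ and a vector $q$ with the following property. For any $0\le p\le e/16$, any $0<\varepsilon\le\sqrt n/16$, and any target directions and admissible step lengths, Algorithm 1 started at $uv=e$ performs at least*

$$\sqrt n\,\exp\left(-O((\ln\ln n)^2)\right)$$

*iterations.*

*Proof* At termination, $u^Tv\le e^Tp+\sqrt n\,\varepsilon\le n/8$. Apply Lemma 2.1 and Theorem 5.1, and recall that an iteration has a bounded number of steps. ∎

For $p=0$ and $\varepsilon=1$ we have $\mu^*=n+1$, and the greedy strategy needs $O(\sqrt n\ln n)$ iterations for the parameters of [6, Theorem 5.3]. Thus other strategies can save at most a factor $n^{o(1)}$ on this instance. Moreover, $\operatorname{rank}M\le N+1=n^{o(1)}$. Hence no target strategy has a bound polynomial in $\operatorname{rank}M$ and $\ln(\mu^*/\varepsilon)$.

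### 5.2 Linear programs in primal-dual form

For skew-symmetric $M$, the primal-dual system of $\min\{q^Tx:Mx+q\ge0,\ x\ge0\}$ has the data

$$\begin{pmatrix}0&M\\M&0\end{pmatrix},\qquad\begin{pmatrix}q\\q\end{pmatrix}.$$

Call a target strategy for this system *symmetric* if $\Delta w_i=\Delta w_{n+i}$ for $1\le i\le n$ in every iteration. For $p=0$, the greedy strategy is symmetric. So is every deterministic rule that commutes with relabelling the $2n$ complementary pairs.

**Corollary 5.3** *For fixed parameters and all large $n$, there is a linear program of this form on which Algorithm 1, started at $uv=e$ with any symmetric strategy, needs $\sqrt n\exp(-O((\ln\ln n)^2))$ iterations to divide the gap by $8$.*

*Proof* Let $\Gamma=80(1+\delta_u)$, and take $M,q$ from Theorem 5.1 for $2\Gamma$. The barrier is invariant under exchanging the two halves, and the predictor and Newton directions are unique. Hence all iterates have the form $((u,u),w_0,(w,w))$.

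Pass to $(u,w_0,w)$. This halves $r_0$, preserves the other residuals, and multiplies $\bar r$ by $(2n+1)/(2n+2)$. By Lemma 2.1, we obtain a polygonal path in $\mathcal V(2\Gamma)$, to which Theorem 5.1 applies. ∎

For unrestricted strategies we use a different example. Let $N=2m$, and consider

$$\min\ \sum_{i=1}^m(2i-1)x_i\quad\text{s.t.}\quad \sum_{l\le i}x_l\le2i\ \ (1\le i\le m),\qquad \sum_{l\le m}x_l\ge0,\qquad x\ge0, \tag{9}$$

with the redundant constraint $\sum_lx_l\ge0$ repeated $n-N$ times. We show that a path advances by at most one index per step, as in the chain arguments for first-order methods [14].

**Theorem 5.4** *Let $N=2m\ge26$ and $n\ge576\,\Gamma N^3\ln^2N$. After a scaling of $q$, the primal-dual system of (9) has the following property. Every polygonal path in $\mathcal V(\Gamma)$ from a point with $uv=e$ to a point with $u^Tv\le1$ has more than $m$ segments.*

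*Proof* Put $u_{2i-1}=x_i$. Let $u_{2i}$ be the multiplier of the $i$th constraint, and let $u_0$ be the sum of the multipliers of the redundant ones. The system is the expansion of the core

$$v_0=\sum_{l\text{ odd}}u_l,\qquad v_j=j-\sum_{l<j,\ l\text{ odd}}u_l\quad(j\ge2\text{ even}),\qquad v_j=j-u_0+\sum_{l>j,\ l\text{ even}}u_l\quad(j\text{ odd}).$$

Every small $u>0$ is strictly feasible, and the gap is $\sum_{j=1}^Nju_j$. Put $g_0=0$, $g_j=v_j$ for $1\le j\le N$, and $g_{N+1}=N+1-u_0$. Then

$$g_{j+1}=g_{j-1}+2-u_j\quad(1\le j\le N),\qquad g_N,\,g_{N+1}\le N+1,\qquad v_0\le N. \tag{10}$$

We choose the scaling so that, in the unscaled problem, the initial gap is $4N^2$. The final gap is then at most $4N^2/n\le1$. At the start, $u_0v_0\ge2N^2$, so $g_{N+1}<0$. At the end, $\sum_j ju_j\le1$, so $u_j\le1/j$, and (10) gives $g_j\ge j-2$ for all $j\le N+1$.

Follow the path backwards from its end until $g_{N+1}=0$ for the first time. Number the vertices of this part $0,\dots,K'$, including the stopping point. Along it $u_0v_0\le2N^2$, so Lemma 2.3 gives

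$$\left|\sqrt{u_j\hat g_j}-\sqrt{\hat u_jg_j}\right|\le\delta:=\frac1{6\sqrt N\ln N},\qquad 1\le j\le N, \tag{11}$$

for consecutive vertices.

Suppose that $K'\le m$. We prove by induction on $i\le K'$ that

$$u_j^{(i)}\le1\qquad(m+i\le j\le N). \tag{12}$$

By (10), this statement implies

$$g_j^{(i)}\ge(j-m-i)/2\qquad(m+i\le j\le N+1). \tag{13}$$

Statement (12) holds for $i=0$. Assume it up to some $i<K'$, and let $m+i+1\le j\le N$. Write $a_j=\sqrt{u_j/g_j}$. By (13), $g_j^{(l)}\ge(i+1-l)/2$ for $l\le i$. Dividing (11) by $\sqrt{g_j\hat g_j}$ and summing gives

$$a_j^{(i)}\le\frac1{j-2}+\sum_{l=1}^i\frac{2\delta}{i+1-l}\le\frac2{N-4}+2\delta(1+\ln N).$$

If $g_j^{(i+1)}\le N+1$, another use of (11), with $N\ge26$, yields

$$\sqrt{u_j^{(i+1)}}\le a_j^{(i)}\sqrt{N+1}+\sqrt2\,\delta\le\frac12+3\delta\sqrt N\ln N=1.$$

By (10), it follows that $g_{j-1}^{(i+1)}\le g_{j+1}^{(i+1)}$. Starting from $g_N,g_{N+1}\le N+1$, we can therefore apply this argument for $j=N,N-1,\dots,m+i+1$. This proves (12) for $i+1$.

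Now (13) gives $g_{N+1}^{(K')}\ge\frac12$, which contradicts the choice of the stopping point. ∎

Take the largest admissible $N$ and apply Lemma 2.1. For fixed parameters, Algorithm 1 then needs $\Omega(n^{1/3}/\ln^{2/3}n)$ iterations to divide the gap of (9) by $n$, whatever targets it uses.

## 6 Conclusion

No choice of targets improves the exponent $1/2$ in the worst-case bound of [6]. This holds already for skew-symmetric matrices of rank $n^{o(1)}$, from a perfectly centred start, and for a constant reduction of the gap. The proof applies to every polygonal path in $\mathcal V(\Gamma)$, so neither knowledge of the solution nor another straight search direction avoids it.

Theorem 5.1 is asymptotic and becomes effective only for very large $n$. It loses a factor $\exp(O((\ln\ln n)^2))$ and does not give the factor $\ln(1/\varepsilon)$. Our bounds do not cover curved predictors, such as the second-order one in [15]. For LP in primal-dual form with unrestricted targets, the worst-case exponent lies between $1/3$ and $1/2$, and we have not determined it.

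## Appendix: Proof of Lemma 2.1

A corrector step keeps $t$ fixed and decreases the convex function $F$. Hence $\Psi\le\delta_u$ along it, and (1) applies.

Consider a predictor step from $z$ to $\hat z=z+(\Delta u,\Delta t)$, with the step length absorbed in the direction. Scale so that $\bar r(z)=1$. Since $\Psi(z)\le\psi(\frac12)<\psi(2)$, all $r_i$ lie in $[\frac12,2]$.

The function $3\psi(x)-(x-1)^2/x$ vanishes at $1$ and has derivative $(x-1)(2x-1)/x^2$. It is therefore nonnegative for $x\ge\frac12$. With $c_i=1-1/r_i$, this gives

$$\sum_{i=1}^nr_ic_i^2\le3\psi(\tfrac12)<0.64. \tag{14}$$

Put $\sigma_i=m_i/r_i$ for $0\le i\le n$, and $\Lambda=\max_{i\ge1}\sigma_i$. For $i\ge1$, define $y_i>0$ and $x_i$ by $\hat u_i/u_i=y_i+x_i$ and $\hat v_i/v_i=y_i-x_i$. Expanding $(\hat u_i-y_iu_i)(\hat v_i-y_iv_i)-(\hat w_i-y_iw_i)^2$ in two ways shows that

$$-u_iv_ix_i^2-(\hat w_i-y_iw_i)^2=\hat r_i-y_im_i+y_i^2r_i.$$

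Thus $u_iv_ix_i^2\le r_iy_i(\sigma_i-y_i)$, and consequently

$$y_i\le\sigma_i,\qquad u_iv_ix_i^2\le r_i\Lambda^2/4. \tag{15}$$

We have $\nabla_uF=\pi v+M^T(\pi u)$, where $\pi_i=1/r_0-1/r_i$. The predictor equation says that the derivative of this vector along the step vanishes at $z$. The derivative of $\pi_i$ is

$$\dot\pi_i=\frac{\sigma_i-2}{r_i}-\frac{\sigma_0-2}{r_0}.$$

The vector $\pi-c$ is a multiple of $e$, and $\Delta v+M^T\Delta u=0$. Hence

$$\dot\pi v+c\,\Delta v=M(\dot\pi u+c\,\Delta u).$$

With $\zeta_i=\dot\pi_i+c_i(y_i-1)$, this reads $v(\zeta-cx)=M\big(u(\zeta+cx)\big)$. Skew-symmetry, (14) and (15) now give

$$\sum_{i=1}^nr_i\zeta_i^2\le\sum_{i=1}^nu_iv_i\zeta_i^2=\sum_{i=1}^nu_iv_ic_i^2x_i^2\le(0.4\Lambda)^2.$$

By the definition of $\zeta_i$,

$$\sigma_i+(r_i-1)y_i=r_i\zeta_i+\frac{r_i}{r_0}\sigma_0+1+r_i\left(1-\frac2{r_0}\right).$$

The last term is nonpositive. By (15), the left side is at least $\min\{1,r_i\}\sigma_i$. Therefore $\sigma_i\le0.4\sqrt2\,\Lambda+4\sigma_0+2$, and so $\Lambda\le10\sigma_0+5$.

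Finally, $\sigma_0=1+\hat r_0/r_0\le1+2\hat r_0$, and (1) gives $\hat r_0\le2(1+\delta_u)\bar r(\hat z)$. For $i\ge1$ we obtain

$$m_i\le2\Lambda\le30+40\hat r_0\le80(1+\delta_u)\bar m.$$

The same bound holds for $m_0=r_0+\hat r_0$. Both end points lie in $\mathcal V(2+2\delta_u)$, so (2) completes the proof. ∎
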